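# The exact approximation rate of multi-layer random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-layer random feature model approximates a function by a linear combination of $T$ independent Gaussian networks of width $m$. Takhanov (2024) proved that on the unit ball of the Neural Network Gaussian Process (NNGP) space its error is $O(T^{-1/2}+m^{-1/2})$, in any dimension. We determine how far this can be improved for smooth activation functions. The error is $O(T^{-1/2}+m^{-1})$, and neither term can be reduced. More generally, we find the worst-case error up to constant factors at every depth and for every scaling $T=m^\tau$. Its exponent is a staircase in $\tau$: ranges of decay like $T^{-1/2}$ alternate with ranges where additional networks do not help. There is one staircase for two hidden layers and another for all greater depths. The lower bounds hold for analytic activations, inputs in the unit ball and unrestricted output weights.

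## 1 Introduction

Random features turn a kernel method into a linear model of finite size. For a network with one hidden layer, the random neurons are unbiased features for the NNGP kernel of Neal (1996). Hence $T$ of them approximate the unit ball of its reproducing kernel Hilbert space (RKHS) with error $O(T^{-1/2})$.

Takhanov (2024) extended this to $L\ge2$ hidden layers. In that paper's multi-layer random feature model (ML-RFM), each feature is a whole random network, and only the weights that combine the features are fitted. These features are biased: at width $m$, their kernel differs from the NNGP by $O(1/m)$. Theorem 4 of that paper pays the square root of this bias. Accuracy $\varepsilon$ then costs $\varepsilon^{-2}$ networks of width $\varepsilon^{-2}$.

This raises a question: how much of the bias can the output weights remove? Theorem 1 shows that the square root is unnecessary. Theorem 2 shows that every further power of $1/m$ can be removed too, at a price. Each power multiplies the variance by $m$ if $L=2$, and by $m^3$ if $L\ge3$. Our main result, Theorem 3, shows that both prices are exact at every order. Theorem 4 shows that the first obstruction already occurs for the sine activation.

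**Related work.** The sampling argument for random features is due to Rahimi and Recht (2008), and Bach (2017) developed its dual form. Daniely et al. (2016) related deep random networks to the NNGP space. Daniely et al. (2017) gave unbiased features for compositional kernels, but those features are not Gaussian networks. For the ML-RFM on general domains, we know of no improvement of Takhanov's bound and no lower bound in terms of the width.

Expansions in the inverse width were developed by Yaida (2020) and Hanin (2022), and our Lemma 2 is a variant of theirs. Celli (2026) and Nica and Ortmann (2026) give approximations in total variation, the former with matching lower bounds. These results describe the law of one network and leave open what a fitted combination of many can do.

Theorem 1 uses the half-sample bias correction of Quenouille (1949); see Koltchinskii and Zhilova (2021) for higher-order bias reduction. Lemma 3 uses the idea that high-dimensional features regularize themselves (Ghorbani et al., 2021).

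## 2 Preliminaries and notations

We write $X\ll Y$ or $X=O(Y)$ if $|X|\le CY$, and $X\asymp Y$ if also $Y\ll X$. The constant may depend on the activation, the depth and other fixed parameters. It never depends on the widths, $T$, the input dimension, the domain or the measure.

A function is called *smooth* if it and each of its derivatives are bounded. The sigmoid, tanh, erf, sine, cosine and Gaussian are smooth. The total variation of a signed measure $\rho$ is $\|\rho\|$. Expectation over $\mathbf u\sim\mathcal N(0,\Lambda)$ is $\mathbb E_\Lambda$.

Besides Hoeffding's inequality, we use three standard facts.

- **(F1) Price's formula.** If $\varphi$ is smooth, then $\Lambda\mapsto\mathbb E_\Lambda\varphi$ is smooth on the positive semidefinite cone. Its derivative in direction $\Gamma$ is $\frac12\mathbb E_\Lambda\langle\Gamma,\nabla^2\varphi\rangle$.
- **(F2) Hypercontractivity.** A polynomial $G$ of degree $2D$ in Gaussian variables satisfies $\|G\|_4\le3^D\|G\|_2$.
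- **(F3) Interpolation.** On a unit cube of fixed dimension, $\|R\|_{C^k}^2\ll\|R\|_\infty\|R\|_{C^{2k}}$.

All proofs are in the Appendix.

## 3 Multi-layer random features and associated kernels

Fix $L\ge2$ and widths $n_0=n,n_1,\dots,n_{L-1},n_L=1$. A feature is
$$\phi(\mathbf x)=\sigma(W^{(L)}\sigma(\cdots\sigma(W^{(1)}\mathbf x)\cdots)),\qquad W^{(h)}\in\mathbb R^{n_h\times n_{h-1}}.$$
The entries are independent, with $W^{(1)}_{ij}\sim\mathcal N(0,1)$ and $W^{(h)}_{ij}\sim\mathcal N(0,1/n_{h-1})$ for $h\ge2$. The finite-width kernel is $\tilde\Sigma(\mathbf x,\mathbf x')=\mathbb E\phi(\mathbf x)\phi(\mathbf x')$.

Put $Y=\sigma(\mathbf u)\sigma(\mathbf u)^\top$, $\bar Y(\Lambda)=\mathbb E_\Lambda Y$ and $\bar\sigma(\Lambda)=\mathbb E_\Lambda\sigma(u_1)\sigma(u_2)$. If $\Lambda_0$ is the Gram matrix of $\mathbf x,\mathbf x'$, the NNGP kernel is
$$\Sigma(\mathbf x,\mathbf x')=\bar\sigma\big(\bar Y^{\circ(L-1)}(\Lambda_0)\big).$$

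For independent features $\phi_1,\dots,\phi_T$, the worst-case error of the ML-RFM is
$$\mathcal E=\sup_{n,\Omega,\mu}\ \sup_{\|f\|_{\mathcal H_\Sigma}\le1}\Big(\mathbb E\min_{\mathbf w\in\mathbb R^T}\Big\|f-\sum_{i=1}^Tw_i\phi_i\Big\|^2_{L_2(\Omega,\mu)}\Big)^{1/2}.$$
Here $\mu$ is a probability measure on a compact set $\Omega\subset\mathbb R^n$, and $\mathcal H_\Sigma$ is the RKHS of $\Sigma$ on $\Omega$.

We study $\mathcal E$ through two quadratic forms in a signed measure $\rho$:
$$Q(\rho)=\iint\Sigma\,d\rho\,d\rho,\qquad\tilde Q(\rho)=\iint\tilde\Sigma\,d\rho\,d\rho=\mathbb EF^2,\qquad F=\int\phi\,d\rho.$$

The proofs also use networks with unequal variances. A *profile* $a^{(h)}$ is a nonnegative vector with one entry per neuron of layer $h$. It gives the entries in column $i$ of $W^{(h+1)}$ variance $a_i^{(h)}/m$. Define
$$\mathcal T_ag(\Lambda)=\mathbb E\,g\Big(\frac1m\sum_ia_iY_i\Big),$$
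where the $Y_i$ are independent copies of $Y$ under $\mathcal N(0,\Lambda)$. Conditioning on successive layers shows that the kernel of this network is $\mathcal T_{a^{(1)}}\cdots\mathcal T_{a^{(L-1)}}\bar\sigma(\Lambda_0)$. We denote its quadratic form by $\tilde Q_a\ge0$. The ordinary network of width $m$ has $a=\mathbf 1$, and then we write $\mathcal T$.

## 4 Main results

The proof of Theorem 4 of Takhanov (2024) gives $\mathcal E\ll T^{-1/2}+m^{-1/2}$, where $m=\min_{1\le h<L}n_h$. We first square the second term.

**Theorem 1.** *For smooth $\sigma$ and arbitrary widths, $\mathcal E\ll T^{-1/2}+m^{-1}$.*

The proof rests on one observation. Up to $O(m^{-2})$, the kernel $2\tilde\Sigma-\Sigma$ is that of a network of half the width, which is positive semidefinite.

From now on $n_1=\dots=n_{L-1}=m$, and
$$A=m^\nu,\qquad\nu=\begin{cases}1,&L=2,\\3,&L\ge3.\end{cases}$$

**Theorem 2.** *For smooth $\sigma$ and every integer $p\ge0$,*
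$$\mathcal E\ll\sqrt{A^p/T}+m^{-p-1}.$$

The column norms of a sampled network fluctuate, so the features carry information about nearby profiles. The proof extrapolates from these profiles to infinite width. The next theorem shows that no choice of output weights does better.

**Theorem 3.** *For every integer $p\ge0$ there is a trigonometric polynomial $\sigma$ with the following property. For every $L\ge2$ and $\tau>0$, all large $m$ and all $T\le m^\tau$,*
$$\mathcal E\gg\min\big(m^{-p},\sqrt{A^p/T}\big).$$
*The bound is witnessed by the uniform measure on a finite subset of the unit ball, in a dimension polynomial in $m$.*

For $p\ge1$ we construct a measure $\rho$ with $Q(\rho)\asymp m^{-2p}$ but $\tilde Q(\rho)\ll m^{-2p}A^{-p}$. Integration against $\rho$ acts on the output of the first layer as a harmonic differential operator. This operator annihilates almost every term in the expansion of the finite-width kernel.

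**Corollary.** *Let $\tau>0$, $T=\lfloor m^\tau\rfloor$, $p=\lfloor\tau/(\nu+2)\rfloor$ and*
$$e(\tau)=\min\Big(p+1,\frac{\tau-\nu p}2\Big).$$
*Then $\mathcal E\ll m^{-e(\tau)}$ for every smooth $\sigma$. For some trigonometric polynomial $\sigma$, we have $\mathcal E\asymp m^{-e(\tau)}$ as $m\to\infty$.*

Indeed, Theorem 2 gives the upper bound. Theorem 3 with $p$ matches its first term, and with $p+1$ its second term. Some values of the exponent follow.

| $\tau$ | 1 | 2 | 3 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| Takhanov (2024) | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $e(\tau)$, $L=2$ | 1/2 | 1 | 1 | 2 | 2 | 5/2 | 3 | 7/2 |
| $e(\tau)$, $L\ge3$ | 1/2 | 1 | 1 | 1 | 3/2 | 2 | 2 | 2 |

**Remark 1.** The model has $\asymp Tm$ neurons, and $e(\tau)\le(\tau+1)/3$, with equality at $\tau=2$. So accuracy $\varepsilon$ costs $O(\varepsilon^{-3})$ neurons instead of $O(\varepsilon^{-4})$. No scaling $T=m^\tau$ improves the exponent 3 for all smooth activations.

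**Remark 2.** Our upper bounds use more than the four derivatives assumed by Takhanov. Our lower bounds apply to that larger class as well. They concern hidden weights sampled as in the ML-RFM, and do not restrict networks whose hidden weights are chosen freely.

### 4.1 The sine activation

The activations in Theorem 3 are constructed for the purpose. The first plateau also occurs for a standard one.

**Theorem 4.** *Let $\sigma=\sin$, $L=2$ and $\varepsilon,\tau>0$. For large $m$ and all $T\le m^\tau$,*
$$\mathcal E\gg\min\big(m^{-1-\varepsilon},\sqrt{m/T}\big).$$

The case $p=0$ of Theorem 3 is also proved with the sine. Hence, for this activation and $L=2$, we have $\mathcal E=m^{-e(\tau)+o(1)}$ for all $\tau\le5$.

## 5 Conclusions

We found the dimension-free approximation rate of the ML-RFM for smooth activations. Fitting the output layer removes the finite-width bias order by order, at an exact cost in the number of features. That cost grows from two hidden layers to three, and its exponent does not change afterwards. The exact rate for individual activations such as tanh remains open.

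# Appendix

## A Proof of Theorem 1

**Lemma 1.** *If $Q(\rho)\le U^2\tilde Q(\rho)+V^2\|\rho\|^2$ for all $\rho$, then $\mathcal E^2\le\|\sigma\|_\infty^2U^2/T+V^2$.*

*Proof.* Let $\|f\|_{\mathcal H_\Sigma}\le1$. For $\varphi\in L_2(\mu)$ put $F_\varphi=\int\phi\varphi\,d\mu$. The reproducing property gives
$$\langle f,\varphi\rangle_{L_2(\mu)}^2\le Q(\varphi\mu)\le U^2\mathbb EF_\varphi^2+V^2\|\varphi\|^2_{L_2(\mu)}.$$
So $(UF_\varphi,V\varphi)\mapsto\langle f,\varphi\rangle$ is a functional of norm at most one on a subspace of $L_2(\mathbb P)\oplus L_2(\mu)$. By the Riesz theorem, $f=\mathbb E[g\phi]+f_0$, where $g$ is a function of the hidden weights, $\mathbb Eg^2\le U^2$ and $\|f_0\|_{L_2(\mu)}\le V$. The average $T^{-1}\sum g_i\phi_i$ has mean $f-f_0$ and variance at most $\|\sigma\|_\infty^2U^2/T$. ∎

For a profile $a$, put $s_1=m^{-1}\sum a_i-1$ and $s_k=m^{-k}\sum a_i^k$ for $k\ge2$.

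**Lemma 2.** *Fix $N$ and let $\|\rho\|\le1$.*

*(a) There is a polynomial $P$ in the variables $s_k^{(h)}$, $k\le2N$, $h<L$, such that $P(0)=Q(\rho)$ and*
$$\tilde Q_a(\rho)=P(s)+O(m^{-N})$$
*whenever all $a_i^{(h)}\ll1$ and all $s_1^{(h)}\ll1/m$. Its degree and coefficients are $O(1)$, and it does not depend on $m$ or $a$.*

*(b) For profiles in $[\frac12,\frac32]^m$, we have $\partial_a^\beta\tilde Q_a(\rho)\ll m^{-|\beta|}$ for each fixed $|\beta|$. For smooth $g$, each derivative of $\mathcal T_ag$ is bounded uniformly in $m$.*

*Proof.* (a) Let $X=m^{-1}\sum a_iY_i-\bar Y(\Lambda)$. Hoeffding's inequality gives $\mathbb E\|X\|^{2N}\ll m^{-N}$. The mean of $X$ is $s_1\bar Y(\Lambda)$. For $k\ge2$, its $k$th cumulant is $s_k$ times that of $Y$. Taylor expansion of a smooth $g$ at $\bar Y(\Lambda)$ therefore gives a finite sum
$$\mathcal T_ag=\sum_\alpha s^\alpha g_\alpha+O(m^{-N}),\qquad g_0=g\circ\bar Y,$$
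uniformly in $\Lambda$. The $g_\alpha$ do not depend on $m$ or $a$, and they are smooth by (F1). Each $\mathcal T_a$ is a contraction in the supremum norm, so we can repeat the expansion layer by layer. Then integrate against $\rho\otimes\rho$.

(b) The function $m^{|\beta|}\partial_a^\beta\mathcal T_ag$ is the expectation of the $|\beta|$th derivative of $g$ at $m^{-1}\sum a_iY_i$, taken $\beta_i$ times in direction $Y_i$. By (F1), differentiating in $\Lambda$ applies $\frac12\sum_i\langle\Gamma,\nabla^2_{\mathbf u_i}\rangle$ under the expectation. After a fixed number of such differentiations, a term with $r$ distinct indices outside the support of $\beta$ is $O(m^{-r})$. There are $O(m^r)$ such terms. Hence
$$\|\partial_a^\beta\mathcal T_ag\|_{C^k}\ll m^{-|\beta|}\|g\|_{C^{2k+|\beta|}}.$$
Compose these bounds over the layers. ∎

*Proof of Theorem 1.* Let $\|\rho\|\le1$. A layer of width $n_h$ has $s_1=0$ and $s_k=n_h^{1-k}$. Lemma 2(a) with $N=2$ gives
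$$\tilde Q=Q+\sum_hc_h/n_h+O(m^{-2}),\qquad c_h\ll1.$$
For the widths $\lceil n_h/2\rceil$ it gives
$$0\le Q+2\sum_hc_h/n_h+O(m^{-2}).$$
Thus $Q\le2\tilde Q+O(m^{-2})$, and Lemma 1 applies. ∎

## B Proof of Theorem 2: extrapolation to infinite width

By Lemma 1 it suffices to prove, for $\|\rho\|\le1$ and large $m$, that
$$Q\ll A^p\tilde Q+m^{-2p-2}.\tag{1}$$
Let $\ell=1$ if $L=2$ and $\ell=m$ otherwise. Then $A=m\ell^2$, and every column of $W^{(2)},\dots,W^{(L)}$ has at most $\ell$ entries. Set
$$D=10p+4,\qquad N=D+4p+2,\qquad B=\tilde Q+m^{-D/2}.$$

**Step 1: derivatives in the profile.** For $\mathbf c\in\mathbb R^k$, the density of $\mathcal N(0,aI_k)$ relative to $\mathcal N(0,I_k)$ is
$$\sum_j(1-a)^jL_j^{(k/2-1)}(\|\mathbf c\|^2/2).$$
These Laguerre polynomials are orthogonal under $\mathcal N(0,I_k)$, with squared norms $\binom{j+k/2-1}j\asymp k^j$. Let $\mathsf L_\beta$ denote their products over the standardized columns of $W^{(2)},\dots,W^{(L)}$. Then
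$$\partial^\beta_a\tilde Q_a|_{a=\mathbf 1}=\pm\beta!\,\mathbb E[F^2\mathsf L_\beta],\qquad1\ll\|\mathsf L_\beta\|_2\ll\ell^{|\beta|/2}.$$

Let $G_k$ be the orthogonal projection of $F^2$ onto the span of the $\mathsf L_\beta$ with $|\beta|\le k$. This span consists of all polynomials of degree at most $k$ in the squared column norms. There are $O(m^k)$ indices with $|\beta|=k$, so Lemma 2(b) gives $\|G_{2D}-G_D\|_2\ll m^{-D/2}$. By Cauchy–Schwarz and (F2),
$$\|G_D\|_2^4=(\mathbb EF^2G_D)^2\le\tilde Q\,\mathbb E[F^2G_D^2]=\tilde Q\,\mathbb E[G_{2D}G_D^2]\ll\tilde Q\,\|G_{2D}\|_2\|G_D\|_2^2.$$
Thus $\|G_D\|_2^2\ll\tilde Q(\|G_D\|_2+m^{-D/2})$, which gives $\|G_D\|_2\ll B$.

Suppose that $|\beta|\le D$ and $\beta$ has $r$ nonzero entries. Permuting neurons within layers produces $\gg m^r$ indices with the same coefficient. Parseval's identity yields
$$\partial_a^\beta\tilde Q_a|_{a=\mathbf 1}\ll m^{-r/2}\ell^{|\beta|/2}B.\tag{2}$$

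**Step 2: coefficients of the expansion.** In each layer, define coordinates $\theta_1,\dots,\theta_{2N}$ by
$$y_k:=\frac1m\sum_ia_i^k=1+\sum_{j=1}^k\binom kj\theta_j.$$
For a profile with exactly $m$ entries, $\theta_j=m^{-1}\sum_i(a_i-1)^j$. Write the polynomial of Lemma 2 as $P=\sum P_\alpha\theta^\alpha$, and put $w(\alpha)=\sum_{h,j}j\alpha_{h,j}$. Since $s_1=\theta_1$ and $s_k=m^{1-k}y_k$ for $k\ge2$, each occurrence of $\theta_j$ carries a factor $O(m^{1-j})$. Hence
$$P_\alpha\ll m^{-(w(\alpha)-|\alpha|)}.\tag{3}$$
We claim that also
$$P_\alpha\ll m^{|\alpha|/2}\ell^{w(\alpha)/2}B\qquad\text{if }w(\alpha)\le4p+2.\tag{4}$$

Choose $\beta$ with $\alpha_{h,j}$ entries equal to $j$ in layer $h$, and all other entries zero. Let the coordinates of $a$ in the support of $\beta$ vary over $[\frac12,\frac32]$, and keep the others equal to 1. The remainder $\tilde Q_a-P$ is $O(m^{-N})$ and has bounded derivatives. By (F3), its derivative of order $\beta$ is $O(m^{-N/2})=O(m^{-|\alpha|/2}B)$. So (2) holds for $P$ as well, with $r=|\alpha|$ and $|\beta|=w(\alpha)$.

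The coefficient of $(a-\mathbf 1)^\beta$ in $P$ is
$$\sum_{\alpha'}c_{\alpha\alpha'}m^{-|\alpha'|}P_{\alpha'}.$$
Here $c_{\alpha\alpha'}\ll1$ counts the ways to distribute the factors of $\theta^{\alpha'}$ over the support of $\beta$ so that the degrees add up to $\beta$. We have $c_{\alpha\alpha}\ge1$. Every other nonzero term has $w(\alpha')=w(\alpha)$ and $|\alpha'|>|\alpha|$. Downward induction on $|\alpha|$ proves (4).

**Step 3: the even part.** From now on, set $\theta_1=0$ in every layer. Let $P_{\rm ev}$ be the part of $P$ of even total degree in the variables $\theta_2^{(h)}$. We show that each of its coefficients is $O(K)$, where $K=A^p\tilde Q+m^{-2p-2}$.

If $w(\alpha)-|\alpha|\ge2p+2$, use (3). Otherwise $w(\alpha)\le4p+2$, and (4) applies. A factor $\theta_j$ contributes $m^{1/2}\ell^{j/2}$ to (4). This equals $A^{1/2}$ for $j=2$ and is at most $A^{\lfloor(j-1)/2\rfloor}$ for $j\ge3$. By evenness, these exponents sum to an integer. That integer is at most $(w(\alpha)-|\alpha|)/2\le p+\frac12$. Hence $P_\alpha\ll A^pB\le K$.

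**Step 4: positivity.** Fix distinct positive numbers $z_1,\dots,z_{2N}$ with mean 1. Consider profiles with $\lfloor m/(2Nz_l)\rfloor$ entries equal to $z_l'$, where $z'$ is near $z$. As $m\to\infty$, the map $z'\mapsto(y_1,\dots,y_{2N})$ converges in $C^1$. At $z$, the limit has $y_1=y_2=1$ and an invertible Jacobian of Vandermonde type.

By the inverse function theorem, for all large $m$ these profiles realize every point of a fixed open box in $(\theta_2,\dots,\theta_{2N})$, with $\theta_1=0$. The box can be taken symmetric under $\theta_2\mapsto-\theta_2$.

On the product of these boxes over the layers, $P\ge-O(m^{-N})$, because $\tilde Q_a\ge0$. Let $\theta^-$ be $\theta$ with every $\theta_2^{(h)}$ negated. Then
$$P(\theta)+P(\theta^-)=2P_{\rm ev}(\theta)\ll K.$$
Together these give $|P|\ll K$ on the product of boxes.

A polynomial of bounded degree is controlled at any fixed point by its supremum on a fixed box. The point with $y_1=1$ and $y_k=0$ for $k\ge2$ has $\theta$-coordinates independent of $m$, and $P=Q$ there. This proves (1). ∎

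## C Proof of Theorem 3: the lower bound

For $p=0$ we use the dimension argument of Barron (1993). Take $\sigma=\sin$ and let $\Omega$ consist of $2T$ orthonormal vectors. On $\Omega$ we have $\Sigma=cI$ with $c>0$. The functions $\sqrt c\,\mathbf 1_{\{\mathbf x\}}$ have unit RKHS norm. In $L_2(\mu)$ they are orthogonal, with squared norm $c/(2T)$. Their average squared distance to any subspace of dimension at most $T$ is at least $c/(4T)$. Hence $\mathcal E\gg T^{-1/2}$.

For $p\ge1$ we first reduce the problem to the construction of one signed measure.

### C.1 From a signed measure to a lower bound

A *group* is a set of $M$ points $\mathbf b+r\mathbf e_i$. The vectors $\mathbf e_i$ of all groups together are orthonormal, and orthogonal to every $\mathbf b$.

Call a group *regular* if $\mathbf b=0$ and the following holds for some fixed $q>0$. For any fixed number of its points, let $\Lambda$ be the covariance of the last preactivation at those points, conditional on the earlier layers. Then $\mathbb E\|\Lambda-qI\|^k\ll m^{-k/2}$ for every $k$.

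**Lemma 3.** *Let $\sigma$ be smooth and nonconstant. Let $\Omega$ consist of $O(1)$ groups, one of them regular, with $T\le m^\tau$ and $M\ge mT^2$. Let $\rho$ be constant on each group, with $\|\rho\|\ll1$. Then, for large $m$,*
$$\mathcal E\gg\frac{\sqrt{Q(\rho)}}{1+\sqrt{T\tilde Q(\rho)}}.$$

*Proof.* Assume $Q>0$, let $\mu$ be uniform, and put $f=Q^{-1/2}\int\Sigma(\cdot,\mathbf x)\,d\rho(\mathbf x)$. This function has unit RKHS norm, is constant on each group, and satisfies $\int f\,d\rho=\sqrt Q$.

We first show that the features vary within the regular group. Given $W^{(2)},\dots,W^{(L)}$, the values of a feature there are i.i.d. Let $v$ be their variance, and let $v_0>0$ be the variance of $\sigma$ under $\mathcal N(0,q)$. With $\chi(u,u')=\frac12(\sigma(u)-\sigma(u'))^2-v_0$, using $4k$ points of the group gives
$$\mathbb E(v-v_0)^{2k}=\mathbb E\,\mathbb E_\Lambda\prod_{l=1}^{2k}\chi(u_{2l-1},u_{2l}).$$
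At $\Lambda=qI$ the factors are independent and centered. By (F1), each derivative in $\Lambda$ touches at most two factors, so all derivatives of order less than $k$ vanish there. Hence $\mathbb E(v-v_0)^{2k}\ll m^{-k/2}$. Take $k>2\tau$. Then all $T$ features have $v\ge v_0/2$ with probability $1-o(1)$.

Let $\hat C$ be the empirical covariance matrix of the features over this group. Conditional independence gives
$$\mathbb E\|\hat C-\mathrm{diag}(v_1,\dots,v_T)\|_F^2\ll T^2/M\le1/m.$$
So $\hat C\succeq v_0I/4$ with probability $1-o(1)$. By Markov's inequality, $\sum_i(\int\phi_i\,d\rho)^2\le4T\tilde Q$ with probability at least $3/4$.

On both events, take any $\mathbf w$ and let $\varepsilon=\|f-\sum w_i\phi_i\|_{L_2(\mu)}$. Since $f$ is constant on the regular group, $\varepsilon^2\gg\mathbf w^\top\hat C\mathbf w\gg\|\mathbf w\|^2$. Since $d\rho/d\mu$ is bounded,
$$\sqrt Q=\int f\,d\rho\ll\varepsilon+\|\mathbf w\|\sqrt{T\tilde Q}\ll\varepsilon\Big(1+\sqrt{T\tilde Q}\Big).\qquad∎$$

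### C.2 The activation function

Let $\bar\mu_j$ and $\bar\kappa_j$ be the moments and cumulants of the uniform law on $[-1,1]$. The next lemma uses L. C. Young's device of realizing a family of laws by rapid oscillation.

**Lemma 4.** *Let $\omega_1,\dots,\omega_k$ be linearly independent, continuous and integrable on $\mathbb R$. Every array sufficiently close to $z^0=(\bar\mu_j\int\omega_i)_{1\le j\le d,\,i\le k}$ equals $(\int\sigma^j\omega_i)_{j,i}$ for some trigonometric polynomial $\sigma$ with $|\sigma|\le1$.*

*Proof.* Choose polynomials $\pi_j$ with $\int_{-1}^1\pi_j(y)y^l\,dy=\delta_{jl}$ for $0\le l\le d$. Choose continuous, compactly supported $\eta_i$ with $\int\eta_i\omega_l=\delta_{il}$. For $z$ in a small ball $\|z\|\le r$, the function
$$y\mapsto\tfrac12+\sum z_{ji}\pi_j(y)\eta_i(u)$$
is a probability density on $[-1,1]$ bounded below by $1/4$. Its quantile function $G(z,u,\cdot)$ is uniformly continuous in all three variables.

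Let $\mathrm{tri}$ be a triangle wave with range $[0,1]$, and put $\sigma_z(u)=G(z,u,\mathrm{tri}(Ku))$. As $K\to\infty$, the array of $\sigma_z$ tends to $z^0+z$, uniformly in $z$.

Now restrict $\sigma_z$ to a long interval, extend it periodically, and take a Fejér mean of high order. This gives trigonometric polynomials bounded by 1. Their array $\Phi(z)$ is continuous in $z$, and we can arrange that $\|\Phi(z)-z^0-z\|\le r/2$ on the ball. For $\|z'\|\le r/2$, Brouwer's theorem gives a fixed point of $z\mapsto z+z^0+z'-\Phi(z)$. At that point $\Phi(z)=z^0+z'$. ∎

Set $d=4p$, $N=3d$ and $q=\bar\mu_2=1/3$. Consider the grid of vectors $t=(t_2,t_4,\dots,t_d)$ with
$$\sqrt m\,t_2,\ t_4,\ \dots,\ t_d\in\{0,1,\dots,d\},$$
and put $t_j=0$ for odd $j$. Assign distinct numbers $R_t\in(\frac12,1)$ to the values of $(t_4,\dots,t_d)$.

Let $\gamma_s$ be the density of $\mathcal N(0,s)$, and let $h_d$ be the monic Hermite polynomial of degree $d$ for $\gamma_q$. For a small fixed $\lambda>0$, define
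$$g_0=1,\qquad g_1=\lambda h_d,\qquad g_2(u)=q+\lambda(u^2-q),\qquad g_j=\bar\mu_j\quad(j\ge3).$$
We choose $\sigma$ so that the following hold for $1\le j\le d$.

- **(C1)** In $L_2(\gamma_q)$, the function $\sigma^j-g_j$ is orthogonal to all polynomials of degree at most $2N$.
- **(C2)** If $u\sim\mathcal N(0,R_t+t_2)$, the $j$th cumulant of $\sigma(u)$ is $\bar\kappa_j+\lambda t_j+O(|t_2|^N)$ as $t_2\to0$.

Moments are polynomials in cumulants, and $\partial_s\gamma_s=\frac12\gamma_s''$. So these conditions prescribe the integrals of $\sigma^j$ against finitely many derivatives of $\gamma_q$ and the $\gamma_{R_t}$. Those derivatives are linearly independent. As $\lambda\to0$, the prescribed array tends to $z^0$. Lemma 4 therefore supplies $\sigma$, and it depends only on $p$.

### C.3 The layers after the first

Write
$$\Lambda-qI=Z=\begin{pmatrix}x&z\\z&y\end{pmatrix},\qquad\delta=\|Z\|+m^{-1/2}.$$
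Since $|\sigma|\le1$, only bounded $Z$ occur. By (F1), (C1) and Taylor's formula,
$$\mathbb E_\Lambda\sigma(u_1)^i\sigma(u_2)^j=\mathbb E_\Lambda g_i(u_1)g_j(u_2)+O(\|Z\|^N),\qquad0\le i,j\le d.\tag{5}$$
The Hermite generating function gives
$$\Pi(Z):=\mathbb E_\Lambda h_d(u_1)h_d(u_2)=d!^2\sum_{2a+b=d}\frac{(xy/4)^az^b}{a!^2\,b!}.$$
In particular,
$$\bar\sigma=\lambda^2\Pi+O(\|Z\|^N),\qquad\bar Y(\Lambda)-qI=\mathrm{diag}(\lambda x,\lambda y)+O(\|Z\|^d).\tag{6}$$

Call a polynomial *good* if each of its monomials $x^az^by^c$ satisfies
$$b\text{ is even},\qquad2a+b\le d,\qquad2c+b\le d,$$
and has coefficient $O(m^{-(d-a-b-c)/2})$.

**Lemma 5.** *We have $\mathcal T^{L-2}\bar\sigma=\psi+O(\delta^{3d-2})$ with $\psi$ good. If $L\ge3$, the coefficient of $z^d$ in $\psi$ is $O(m^{-2p})$.*

*Proof.* For $L=2$, take $\psi=\lambda^2\Pi$. By (6) and Hoeffding's inequality, $\mathcal T\delta^k\ll\delta^k$, so $\mathcal T$ preserves the form of the remainder. It remains to apply $\mathcal T$ to a monomial of a good polynomial.

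Let the monomial have degree $r$. Each of its factors becomes an average over $m$ neurons. Grouping the factors by neuron gives
$$\sum_\pi\frac{m(m-1)\cdots(m-|\pi|+1)}{m^{|\pi|}}\prod_{I\in\pi}m^{1-|I|}M_I,$$
where $\pi$ runs over the partitions of the $r$ factors. If the block $I$ contains $a',b',c'$ factors of types $x,z,y$, then
$$M_I=\mathbb E_\Lambda(\sigma(u_1)^2-q)^{a'}\sigma(u_1)^{b'}\sigma(u_2)^{b'}(\sigma(u_2)^2-q)^{c'}.$$

*Blocks with $b'$ odd.* Among the odd indices, only $g_1$ is nonzero. So (5) gives $M_I\ll\|Z\|^d$, and $m^{1-|I|}M_I\ll\delta^{|I|+d-1}$.

*Blocks with $b'$ even.* Here (5) gives constants $\alpha,\beta,\alpha',\beta'$ such that
$$M_I=(\alpha+\beta x)(\alpha'+\beta'y)+2\beta\beta'z^2+O(\delta^N).\tag{7}$$
We have $\beta=0$ unless $2a'+b'\ge2$, and $\beta'=0$ unless $2c'+b'\ge2$. For a singleton, the polynomial in (7) is $\lambda x$ or $\lambda y$. For a larger block, $m^{1-|I|}\le m^{-|I|/2}$. In both cases, a monomial of degree $k$ in $m^{1-|I|}M_I$ has coefficient $O(m^{-(|I|-k)/2})$, and $m^{1-|I|}M_I\ll\delta^{|I|}$.

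The number of odd blocks is even. After multiplication by the original coefficient, a partition with odd blocks therefore contributes
$$O(m^{-(d-r)/2}\delta^{r+2d-2})=O(\delta^{3d-2}).$$
By the properties of (7), the other partitions give a good polynomial, up to $O(\delta^N)$.

Finally, each factor $z^2$ comes from a separate block of size at least two, which carries a factor at most $1/m$. So after an application of $\mathcal T$, the coefficient of $z^d$ is $O(m^{-d/2})$. ∎

### C.4 A harmonic polynomial

For $\xi\in\mathbb R^m$ let $S_j=\sum_i\xi_i^j$. On homogeneous polynomials of degree $d$, use the inner product $\langle g,g'\rangle=g(\partial)g'$. The harmonic polynomials form the orthogonal complement of the multiples of $S_2$. The projection of $S_4^p$ onto them is (Axler et al., 2001, Chapter 5)
$$H=\sum_{j=0}^{d/2}\frac{(-1)^jS_2^j\,\Delta^jS_4^p}{2^jj!\prod_{i=1}^j(m+2d-2-2i)}.$$

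**Lemma 6.** *We have $\langle H,H\rangle\ll m^p$. Moreover,*
$$H=\sum_\alpha H_\alpha S_2^{\alpha_2}S_4^{\alpha_4}\cdots S_d^{\alpha_d},\qquad H_\alpha\ll m^{-\alpha_2/2},$$
*and the coefficient of $S_2^{2p}$ is $(-3/m)^p(1+o(1))$.*

*Proof.* The polynomial $S_4^p$ has at most $m^p$ monomials in $\xi$, all with bounded coefficients. Projection does not increase its norm, which gives the first claim.

On polynomials in the even power sums,
$$\Delta=\sum_kk(k-1)S_{k-2}\partial_{S_k}+\sum_{k,l}kl\,S_{k+l-2}\partial_{S_k}\partial_{S_l},\qquad S_0=m.$$
Substitute $S_2=\sqrt m\,X$. As $m\to\infty$, the operator $m^{-1/2}\Delta$ tends to $\mathcal D=2\partial_X+12X\partial_{S_4}$. Hence, coefficient by coefficient,
$$H\to\sum_j\frac{(-X/2)^j}{j!}\mathcal D^jS_4^p=(S_4-3X^2)^p.$$
For the last equality, the flow of $\mathcal D$ for time $s$ sends $S_4$ to $S_4+12Xs+12s^2$, and we take $s=-X/2$. Both remaining claims follow. ∎

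### C.5 The signed measure

For each grid point $t$, take a group of $M=\lceil m^{5p+2\tau}\rceil$ points with $\mathbf b=0$ and $r^2=R_t+t_2$. For large $m$ these points lie in the unit ball.

The group $t=0$ is regular. Indeed, by (C2) its first layer has mean covariance $qI$. By (C1), $qI$ is a fixed point of the Lipschitz map $\bar Y$, for any number of inputs. Each layer adds a centered average of $m$ conditionally independent bounded terms.

Let $\rho$ spread mass $\rho_t$ evenly over group $t$, where
$$\sum_t\rho_t\prod_{j\text{ even}}\frac{(\lambda t_j/j!)^{\alpha_j}}{\alpha_j!}=H_\alpha\qquad\text{for all }\alpha\in\{0,\dots,d\}^{d/2}.\tag{8}$$
Here $H_\alpha=0$ unless $\sum j\alpha_j=d$. After multiplication by $m^{\alpha_2/2}$, this is a fixed tensor product of Vandermonde systems. Its right side is bounded by Lemma 6. So it has a solution with $\|\rho\|\ll1$.

**Infinite width.** Take distinct points in groups $t$ and $t'$. By (C2) and (6), the matrix entering the last layer has
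$$Z=\lambda^{L-1}\mathrm{diag}(t_2,t_2')+O(m^{-d/2}).$$
Therefore $\Sigma=c(t_2t_2')^{2p}+O(m^{1/2-4p})$ for a constant $c>0$. Pairs of equal points contribute $O(1/M)$ to $Q$. By (8) and Lemma 6, $|\sum\rho_tt_2^{2p}|\asymp m^{-p}$. Hence
$$Q(\rho)\asymp m^{-2p}.\tag{9}$$

**Finite width.** At the same two points, the first layer outputs independent vectors $\xi,\xi'\in\mathbb R^m$, each with i.i.d. entries. The next layer receives
$$x=\|\xi\|^2/m-q,\qquad z=\xi^\top\xi'/m,\qquad y=\|\xi'\|^2/m-q.$$
Since $\mathbb E\delta^{3d-2}\ll m^{1-6p}\le m^{-5p}$, Lemma 5 gives $\tilde\Sigma=\mathbb E\psi+O(m^{-5p})$.

As a polynomial in $\xi$ and $\xi'$, $\psi$ has degree at most $d$ in each vector, and the sum of its absolute coefficients is bounded. By (C2) and the moment–cumulant formula, we may replace expectation over $\xi$ by
$$\mathcal L_tg=\Big[\exp\Big(\sum_{j\le d}\frac{\bar\kappa_j+\lambda t_j}{j!}S_j(\partial)\Big)g\Big](0),$$
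and likewise for $\xi'$. The resulting error is $O(m^{-N/2})=O(m^{-6p})$.

Equation (8) says that $\sum_t\rho_t\exp(\sum_j\lambda t_jS_j/j!)$ equals $H$ up to terms of degree greater than $d$. Hence $\sum_t\rho_t\mathcal L_tg=H(\partial)g$ whenever $\deg g\le d$. It follows that
$$\tilde Q(\rho)=H(\partial_\xi)H(\partial_{\xi'})\psi+O(m^{-5p}).$$

If a monomial of $\psi$ contains $x$, its part of degree $d$ in $\xi$ is a multiple of $\|\xi\|^2$, so $H(\partial_\xi)$ annihilates it. The same holds for $y$ and $\xi'$. The powers $z^b$ with $b<d$ are annihilated because of their degree. Only $z^d$ survives, and
$$H(\partial_\xi)H(\partial_{\xi'})z^d=d!\,m^{-d}\langle H,H\rangle\ll m^{-3p}.$$
Its coefficient in $\psi$ is $O(1)$ if $L=2$ and $O(m^{-2p})$ if $L\ge3$. In both cases
$$\tilde Q(\rho)\ll m^{-2p}A^{-p}.\tag{10}$$
Substituting (9) and (10) into Lemma 3 proves Theorem 3. ∎

## D The case of the sine activation function

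*Proof of Theorem 4.* Fix four distinct radii $r\in(0,1)$, and write
$$\zeta=e^{-2r^2},\qquad\kappa_2=(1-\zeta)/2,\qquad h(r)=e^{-(r^2+\kappa_2)/2}.$$
For a standard Gaussian $g$, the variable $\sin(rg)$ has variance $\kappa_2$. Its fourth cumulant is $\kappa_4=(3-4\zeta+\zeta^4)/8-3\kappa_2^2$.

Choose bounded weights $\rho_r$ such that
$$\sum_r\rho_rh(r)\zeta^j=-\frac1{64m},\ 0,\ 0,\ 1\qquad\text{for }j=0,1,2,4,\text{ respectively}.\tag{11}$$
This is possible because a generalized Vandermonde matrix with distinct positive nodes is invertible.

Let $\eta=m^{-\varepsilon}$ and fix an integer $J\ge2+3/\varepsilon$. Choose $c_0,\dots,c_J$ with $\sum_jc_jj^i=\delta_{i1}$ for $0\le i\le J$. For each pair $(j,r)$, take a group with $\mathbf b=j\eta\,\mathbf e_0$, radius $r$ and total mass $c_j\rho_r$. Let $M=\lceil m^{3+2\varepsilon+2\tau}\rceil$. The groups with $j=0$ are regular, with $q=\kappa_2$.

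Evaluate either kernel at distinct points $b\mathbf e_0+r\mathbf e$ and $b'\mathbf e_0+r'\mathbf e'$. By Lemma 2(b) and (F1), its derivatives in $(b,b')$ are bounded uniformly in $m$. So the weights $c_j$ extract $\eta^2\partial_b\partial_{b'}$ at zero, with error $O(\eta^{J+1})=O(\eta^2m^{-3})$.

For $\Sigma$, the chain rule and (F1) show that this derivative is $h(r)h(r')$. By (11), $Q\asymp\eta^2m^{-2}$.

For $\tilde\Sigma$, write $W^{(2)}=\mathbf v^\top/\sqrt m$. The derivative is $\mathbb E[v_1^2\Psi(r)\Psi(r')]$, where
$$\Psi(r)=\mathbb E_g\Big[\cos(rg)\cos\frac{v_1\sin(rg)}{\sqrt m}\Big]\prod_{l=2}^m\mathbb E_g\cos\frac{v_l\sin(rg)}{\sqrt m}.$$
We expand on the event $\max|v_l|\le\log m$, whose complement has superpolynomially small probability. We use
$$\mathbb E\cos(rg)\sin^2(rg)=e^{-r^2/2}\,\frac{1-\zeta^2}4,\qquad\log\mathbb E\cos(s\sin rg)=-\frac{\kappa_2s^2}2+\frac{\kappa_4s^4}{24}+O(s^6).$$
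With $X=m^{-1}\sum_{l\ge2}v_l^2-1$, this gives
$$\frac{\Psi(r)}{h(r)}=1-\frac{\kappa_2X}2+\frac{\kappa_2^2X^2}8-\frac{v_1^2(1-\zeta^2)}{8m}+\frac{\kappa_4}{8m}+R,\qquad\|R\|_4\ll m^{-3/2}.$$

Apart from $R$, the right side is $1+\zeta^4/(64m)$ plus a quadratic in $\zeta$ whose coefficients have $L_4$ norm $O(m^{-1/2})$. By (11), $\|\sum_r\rho_r\Psi(r)\|_4\ll m^{-3/2}$. Hence $\tilde Q\ll\eta^2m^{-3}$. Lemma 3 now gives $\mathcal E\gg\min(\eta/m,\sqrt{m/T})$. ∎
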